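\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\bc{\boldsymbol{c}}
\def\bx{\boldsymbol{x}}
\def\bX{\boldsymbol{X}}
\def\g{\,|\,}
\def\E{\mathbb{E}}
\def\KL{\mathrm{KL}}
\def\Ent{\mathrm{Ent}}
\def\dn{\nu^{\downarrow}}

\title{The Cost of Removing ``Rich-Get-Richer'' from Clustering Priors:\\
Asymptotic Optimality of the Uniform Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential clustering priors that avoid ``rich-get-richer'' behavior, or
that keep all clusters small, generally depend on the order of the
observations. We determine how much of this dependence is unavoidable,
measured by the Kullback-Leibler divergence to the nearest exchangeable
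distribution on partitions of $N$ items. First, among priors that never
favor a larger cluster over a smaller one, and whose number of clusters is
regularly varying with index $\alpha\in(0,1)$, the least asymptotic
divergence per observation is $\log(1-\alpha)+\psi(1/(1-\alpha))+\gamma$,
where $\psi$ is the digamma function and $\gamma$ is Euler's constant. Only
rules that choose asymptotically uniformly among clusters attain it.
Second, among all sequential priors with a prescribed limiting distribution
of cluster sizes, at a bounded or sublinear power scale, we give the least
divergence per observation by an explicit formula, and construct a prior
attaining it whenever it is finite. The uniform process is optimal in both
senses, with cost $1-\log 2$. For mixture kernels with finite
$\chi^2$-information, all but $O(\sqrt N)$ of its cost falls on the
posterior over partitions.
\end{abstract}

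\section{Introduction}

A nonparametric Bayesian clustering model is often specified by a rule that
assigns each arriving observation to an old cluster or a new one. The rules
of the Dirichlet and Pitman-Yor processes give exchangeable partitions, and
they favor clusters that are already large. \citet{WJDH10} studied an
alternative due to \citet{Qin03}, the \emph{uniform process}, which treats
all existing clusters alike. They showed that the expected number of
clusters grows like $\sqrt N$, and observed in simulations that the
distribution of cluster sizes is flat. The resulting partitions are not
exchangeable, and they argued from experiments that this cost is small.
Their work raises two questions. How much exchangeability must be given up
to obtain such behavior? Could some other prior obtain it more cheaply?

Later work has shown that something must be given up. By the representation
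theorem of \citet{Kin78}, every non-singleton cluster of an infinite
exchangeable partition grows linearly. Nontrivial models with sublinear
cluster sizes, called microclustering models by \citet{Mil15}, therefore
abandon either consistency across sample sizes \citep{BZS22} or
exchangeability \citep{DCT21}. \citet{LS22} proved that consistent
exchangeable Gibbs partitions never favor balance, and that the neutral
ones have finitely many clusters. Other authors have proposed further
nonexchangeable rules \citep{LLD18} or studied weaker symmetries
\citep{Gne26}. These results identify which properties are compatible. They
do not say how close to exchangeable a prior with given clustering
characteristics can be, or which prior comes closest.

In this paper we solve that optimization problem, to first order in $N$,
for two classes of priors. The cost of a prior is its Kullback-Leibler
divergence from the nearest exchangeable distribution
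(section~\ref{priors}). The first class consists of all priors that never
favor larger clusters and whose number of clusters has a given regularly
varying growth rate. The second consists of all priors, with arbitrary
predictive probabilities, whose cluster sizes have a given limiting
distribution at scale $N^{1-\alpha}$, $0<\alpha\le1$. For each class we
find the least cost per observation (section~\ref{asymptotics}). No product
form or other parametric structure is assumed. The uniform process attains
the minimum in both classes, so it is as close to exchangeable as its
clustering characteristics allow. These limits rest on inequalities that
hold for every sample size (section~\ref{finite}).

We then ask what the cost means for inference (section~\ref{application}).
For a kernel with finite $\chi^2$-information, data from a uniform process
mixture are within divergence $O(\sqrt N)$ of independent data, and the
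rest of the cost appears in the posterior. For independent data from a
mixture satisfying relative entropy and moment conditions, reordering the
data at random produces a posterior that is asymptotically singular to the
original one. All proofs are in the supplementary materials at the end of
the paper.

\section{Predictive Probabilities and Their Cost}\label{priors}

A \emph{sequential prior} $P$ is the distribution of an infinite sequence
of cluster assignments $c_1,c_2,\ldots$, with clusters numbered in order of
appearance. Equivalently, it is any collection of predictive probabilities
$P(c_n\g\bc_{<n})$, or any family of random partitions that is consistent
across sample sizes. We write $P_N$ for the distribution of the partition
$\bc=(c_1,\ldots,c_N)$. This partition has $K_N$ clusters, of sizes
$N_1,\ldots,N_{K_N}$, and $H_{M,N}$ of them have size $M$. Observation $n$
either \emph{opens} a new cluster or \emph{joins} an existing one.
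Logarithms are natural.

\subsection{Non-Preferential Priors and Uniform Rules}

Let $q_n$ be the distribution of $c_n$ given $\bc_{<n}$ and given that
observation $n$ joins. We call $P$ \emph{non-preferential} if, almost
surely,
\[
q_n(k)\le q_n(l)\quad\text{whenever cluster $k$ is strictly larger than
cluster $l$ in }\bc_{<n}.
\]
This expresses the absence of ``rich-get-richer'' behavior. It allows
``poor-get-richer'' rules, and it allows the probability of opening a
cluster to depend on the whole history. We call $P$ a \emph{uniform rule}
if every $q_n$ is uniform. Departure from uniformity is measured by
\[
R_N=\E\sum_{n\le N:\ n\text{ joins}}
\KL\bigl(q_n\,\|\,\mathrm{Unif}\{1,\ldots,K_{n-1}\}\bigr).
\]
The \emph{uniform process} with parameter $\theta>0$ is the uniform rule in
which observation $n$ opens a cluster with probability
$\theta/(K_{n-1}+\theta)$.

\subsection{Distance from Exchangeability}

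A distribution $Q$ on partitions of $\{1,\ldots,N\}$ is exchangeable if
$Q(\sigma\bc)=Q(\bc)$ for every permutation $\sigma$ of the observations.
The \emph{cost} of $P$ is
\[
D_N=D_N(P)=\min_{Q\text{ exchangeable}}\KL(P_N\,\|\,Q).
\]
The competitor $Q$ may be chosen separately for each $N$. Let
$\bar P_N(\bc)$ be the average of $P_N(\sigma\bc)$ over all $\sigma$. For
exchangeable $Q$ we have
$\KL(P_N\|Q)=\KL(P_N\|\bar P_N)+\KL(\bar P_N\|Q)$, so $\bar P_N$ attains
the minimum. Thus $D_N$ is the expected log ratio between the probability
of a partition in the order that generated it and its average probability
over all orders. A related quantity, the entropy lost by discarding arrival
labels, was studied for preferential attachment graphs by \citet{LMS19}.

\section{Asymptotic Behavior}\label{asymptotics}

We minimize the cost first under a constraint on the predictive
probabilities and the number of clusters, and then under a constraint on
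the cluster sizes alone.

\subsection{Priors Without ``Rich-Get-Richer'' Behavior}

The sequence $K_N$ is \emph{regularly varying with index $\alpha$} if
$K_{\lceil tN\rceil}/K_N\to t^\alpha$ for all $t>0$. This holds, for
example, if $K_N/N^\alpha$ has a positive finite limit, which may be
random. Put $\Gamma_N=\sum_{n\le N}\log(K_N/K_n)$ and
\[
I(\alpha)=\log(1-\alpha)+\psi\Bigl(\frac1{1-\alpha}\Bigr)+\gamma
\quad(0<\alpha<1),\qquad I(1)=\gamma,
\]
where $\psi$ is the digamma function and $\gamma$ is Euler's constant.

\begin{theorem}\label{thm:rule}
Let $P$ be a non-preferential sequential prior.
\begin{enumerate}
\item[(a)] Suppose that, almost surely, $K_N$ is regularly varying with
index $\alpha\in(0,1]$ and $K_N/N\to0$. Then
\[
\liminf_{N\to\infty}\frac{D_N-R_N}{N}\ \ge\ I(\alpha).
\]
In particular, $D_N/N\to I(\alpha)$ is possible only if $R_N=o(N)$.
Conversely, $D_N/N\to I(\alpha)$ if $P$ is also a uniform rule and
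$\Gamma_N/N$ is uniformly integrable, as it is when $(K_n)$ is
deterministic.
\item[(b)] Suppose that $K_N/N\to\rho\in(0,1)$ almost surely. Then
\[
\liminf_{N\to\infty}\frac{D_N}{N}\ \ge\ I_{\rm lin}(\rho)
=\sum_{M\ge1}\rho(1-\rho)^{M-1}\log\frac1{\rho M}.
\]
The uniform rule that opens clusters independently with probability $\rho$
has $D_N/N\to I_{\rm lin}(\rho)$.
\end{enumerate}
\end{theorem}

\subsection{Priors With a Given Distribution of Cluster Sizes}

We now allow arbitrary predictive probabilities. The size of the cluster
containing a uniformly chosen observation has distribution
\[
b_N(M)=M\,\E H_{M,N}/N .
\]
Let $0<\alpha\le1$, and let $\nu$ be a probability measure on $(0,\infty)$,
supported on the positive integers if $\alpha=1$. We say that $P$ has
\emph{profile} $(\alpha,\nu)$ if a draw from $b_N$, divided by
$N^{1-\alpha}$, converges in distribution to $\nu$. This is a condition on
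the expected counts $\E H_{M,N}$ only.

Let $S\sim\nu$, and let $U$ be independent and uniform on $(0,1)$. Write
$\dn$ for the distribution of $US$ if $\alpha<1$, and of $\lceil US\rceil$
if $\alpha=1$. Define
\[
J(\alpha,\nu)=\KL\bigl((1-\alpha)\,\nu+\alpha\,\dn\ \big\|\ \nu\bigr)
\in[0,\infty].
\]

\begin{theorem}\label{thm:profile}
Every sequential prior with profile $(\alpha,\nu)$ satisfies
$\liminf_N D_N/N\ge J(\alpha,\nu)$. For every $(\alpha,\nu)$ with
$J(\alpha,\nu)<\infty$, some sequential prior with this profile satisfies
$D_N/N\to J(\alpha,\nu)$. If $\alpha<1$, it can be chosen so that
$D_N\le N J(\alpha,\nu)$ for all $N$.
\end{theorem}

The formula has a simple interpretation. A typical observation lies in a
cluster whose scaled size has distribution $\nu$. To maintain the profile,
recent observations must on average lie in smaller clusters, with
distribution $(1-\alpha)\nu+\alpha\dn$. Exchangeability would force these
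two distributions to agree, and the least cost is the divergence between
them.

Since $\dn$ is stochastically smaller than $\nu$, the cost is positive
except when $\alpha=1$ and $\nu$ is the point mass at $1$. It is infinite
for every other point mass, so clusters of asymptotically equal size
require $D_N/N\to\infty$.

The case $\alpha=1$ is the one used in entity resolution. The exchangeable
model of \citet[Theorem 2]{BZS22}, with a fixed size distribution $\mu$ of
finite mean $m$, has $H_{M,N}/N\to\mu(M)/m$ in probability.
Theorem~\ref{thm:profile} shows that the least cost per observation of
reproducing these counts with a consistent prior is
\[
\frac1m\sum_{M\ge1}\bar\mu(M)\log\frac{\bar\mu(M)}{M\mu(M)},
\qquad \bar\mu(M)=\sum_{j\ge M}\mu(j).
\]

\subsection{Uniform Process}

The \emph{flat profile} has $\alpha=1/2$ and $\nu(dx)=\theta x\,dx$ on
$(0,\sqrt{2/\theta})$. It corresponds to $\theta$ clusters of each size, up
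to the size $\sqrt{2N/\theta}$ at which the observations run out.

\begin{corollary}\label{cor:up}
For every $\theta>0$, the uniform process has $K_N/\sqrt{2\theta N}\to1$
almost surely, has the flat profile, and satisfies
\[
D_N/N\to 1-\log2 .
\]
This is the least value of $\liminf_N D_N/N$ over non-preferential priors
whose number of clusters is almost surely regularly varying with index
$1/2$. It is also the least value over all sequential priors with the flat
profile.
\end{corollary}

\subsection{Summary of Asymptotic Results}

Table~\ref{tab} evaluates the formulas in several cases. With a number of
clusters of order $\sqrt N$, a cost below $1-\log2$ is possible, as the
exponential profile shows. It requires both favoring larger clusters and
giving up flat cluster sizes.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Requirement & Least cost per observation\\
\hline
Non-preferential, $K_N\sim N^{1/4}$ & $0.157$\\
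Non-preferential, $K_N\sim N^{1/2}$ & $1-\log2\approx0.307$\\
Non-preferential, $K_N\sim N^{3/4}$ & $0.447$\\
Non-preferential, $K_N\sim N/\log N$ & $\gamma\approx0.577$\\
Flat sizes at scale $\sqrt N$ & $1-\log2\approx0.307$\\
Exponential sizes at scale $\sqrt N$, $\nu(dx)=xe^{-x}dx$ & $0.182$\\
Singletons and pairs in equal numbers & $\frac13\log2\approx0.231$\\
Equal sizes at scale $\sqrt N$ & $\infty$\\
\hline
\end{tabular}
\caption{Least asymptotic values of $D_N/N$, in nats.}\label{tab}
\end{table}

\section{Comparisons: Finite $N$}\label{finite}

The results of this section need no assumption about limiting behavior.
Write $\kappa=\E K_N$ and
\[
\ell_N=\kappa\log(eN/\kappa),\qquad
\varepsilon_N=\sqrt{N\kappa}\,\log(eN/\kappa).
\]
Both are $o(N)$ when $\kappa=o(N)$, and
$\varepsilon_N\ge\max(\ell_N,\sqrt N)$.

\subsection{Number of Clusters $K_N$}

Let $\Delta_N=\sum_k(N_k/N)\log(K_NN_k/N)$. This measures imbalance, and is
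zero exactly when all clusters have the same size. Given $P$, let
$P^{\rm u}$ be the uniform rule obtained by drawing the sequence $(K_n)$ as
under $P$ and then making every join uniformly at random.

\begin{theorem}\label{thm:finite}
Every sequential prior satisfies, for all $N$,
\begin{equation}\label{eq:tradeoff}
\bigl|D_N+N\,\E\Delta_N-\E\Gamma_N-R_N\bigr|\le2\ell_N+3\sqrt N .
\end{equation}
There is an absolute constant $C$ such that every non-preferential prior
satisfies, for all $N$,
\begin{equation}\label{eq:compare}
D_N(P)\ \ge\ D_N(P^{\rm u})+R_N-C\varepsilon_N .
\end{equation}
\end{theorem}

By (\ref{eq:tradeoff}), growth in the number of clusters is paid for either
by order dependence or by imbalance, and uniform rules minimize the sum up
to the error term. By (\ref{eq:compare}), uniform rules are optimal among
non-preferential priors up to $o(N)$ whenever $\E K_N=o(N)$, however
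irregularly $K_N$ grows.

\subsection{Distribution of Cluster Sizes}

Let $S_n$ be the size of the cluster of observation $n$ just after it
arrives. Its distribution is determined by the expected counts:
\[
a_n(M)=P(S_n=M)=\sum_{j\ge M}\bigl(\E H_{j,n}-\E H_{j,n-1}\bigr).
\]
We also define the statistic
\begin{equation}\label{eq:Lambda}
\Lambda_N=\sum_{n\le N}\log\frac{n}{K_nS_n}
=\log\frac{N!}{\prod_kN_k!}-\sum_{n\le N}\log K_n .
\end{equation}

\begin{proposition}\label{prop:lower}
Every sequential prior satisfies $D_N\ge\sum_{n\le N}\KL(a_n\|b_n)$. Every
exchangeable $Q$ satisfies $\E_Q\,e^{\Lambda_N}=1$, and hence
$Q(\Lambda_N\ge t)\le e^{-t}$.
\end{proposition}

The second statement gives a test of exchangeability that is valid for
every $N$. The proof of Theorem~\ref{thm:rule} shows that
$\Lambda_N/N\to1-\log2$ in probability under the uniform process. The
orderings with as large a value of $\Lambda_N$ as the generating order
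therefore form a fraction at most $(2/e)^{N(1-o(1))}$ of all orderings.
There is no conflict with the experiments of \citet{WJDH10}, in which
$\log P(\bc)$ varied relatively little over a few thousand reorderings. A
random sample of that size is very unlikely to meet an exponentially small
set of orderings.

\section{Application to Mixture Models}\label{application}

Let $\bc$ follow the uniform process. Independently, draw
$\phi_1,\phi_2,\ldots$ i.i.d.\ from $G_0$, and then draw the $X_n$
independently from densities $f(\cdot\g\phi_{c_n})$. Write $m_N$ for the
marginal density of $\bX=(X_1,\ldots,X_N)$, so that
$m_1=\int f(\cdot\g\phi)\,G_0(d\phi)$.

A clustering procedure assigns a distribution $A(\cdot\g\bx)$ on partitions
to each data set $\bx$. It is \emph{order-free} if
$A(\sigma\bc\g\sigma\bx)=A(\bc\g\bx)$ for all $\sigma$. The posterior under
any exchangeable prior is order-free. The infima below run over all
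order-free procedures.

\begin{theorem}\label{thm:mix}
\begin{enumerate}
\item[(a)] Suppose that
$\chi^2=\iint(f(x\g\phi)/m_1(x)-1)^2\,m_1(x)\,dx\,G_0(d\phi)<\infty$, and
let $\bX\sim m_N$. Then $\KL(m_N\|m_1^{\otimes N})=O(\sqrt N)$, while
\[
\inf_A\E\,\KL\bigl(P(\cdot\g\bX)\,\|\,A(\cdot\g\bX)\bigr)
=D_N-O(\sqrt N)=(1-\log2+o(1))\,N .
\]
\item[(b)] Let the $X_n$ instead be i.i.d.\ from
$g=\int f(\cdot\g\phi)\,G(d\phi)$, where $\KL(G\|G_0)<\infty$. Suppose that
$Y=f(X\g\phi)/g(X)$, with $X\sim g$ and $\phi\sim G$ independent, satisfies
$\E(Y^4+Y^{-2})<\infty$. Then the total variation distance satisfies
\[
\inf_A\E\,d_{\rm TV}\bigl(P(\cdot\g\bX),A(\cdot\g\bX)\bigr)\to1 .
\]
\end{enumerate}
Both lower bounds also hold when $A(\cdot\g\bX)$ is replaced by the uniform
process posterior computed from an independent, uniformly random reordering
of the data.
\end{theorem}

The condition in (a) holds on any finite sample space, such as documents of
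bounded length over a finite vocabulary. The moment condition in (b) holds
for a Gaussian location kernel when $G$ has compact support. The proof of
(b) identifies how the order shows itself: the posterior places a positive
fraction of the data in clusters that contain none of the early
observations.

\section{Discussion}

We have found the least asymptotic distance from exchangeability for
non-preferential priors with a regularly varying number of clusters, and
for arbitrary sequential priors with a given cluster size profile. The
uniform process solves both problems, which gives a reason to prefer it
among priors with its clustering characteristics. Its dependence on the
ordering is nevertheless linear in $N$, and under the conditions of
Theorem~\ref{thm:mix} that dependence persists in the posterior. Any
sequential prior with flat cluster sizes pays at least the same rate.

Our optimality statements are first-order, and we do not identify the best
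$o(N)$ term. Theorem~\ref{thm:mix} concerns the whole partition. Coarser
summaries, such as those obtained by merging clusters with similar
parameters, may be much less sensitive to the ordering.

\appendix
\section*{Supplementary Materials}

We use standard properties of $\KL$: the chain rule, data processing, joint
convexity, and joint lower semicontinuity under weak convergence
\citep{DE97}. Data processing gives, for any event $E$,
\begin{equation}\label{eq:event}
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\end{equation}
Let $\lambda_n$ be the multiset of cluster sizes after $n$ observations.
The number of partitions with sizes $\lambda_N$ is
$\Omega(\lambda_N)=N!/(\prod_kN_k!\prod_MH_{M,N}!)$, and $\bar P_N$ gives
them equal probability. Writing $\Ent$ for Shannon entropy, we obtain
\begin{equation}\label{eq:orbit}
D_N=\E\log\bigl[P_N(\bc)\,\Omega(\lambda_N)\bigr]+\Ent(\lambda_N),
\qquad0\le\Ent(\lambda_N)\le3\sqrt N .
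\end{equation}
The last bound holds because $N$ has at most $e^{\pi\sqrt{2N/3}}$ integer
partitions.

\section{Proof of Proposition~\ref{prop:lower}}

We remove observations in reverse order, as in the theory of partition
structures \citep{Kin78,Pit06}. Let
$\mathcal G_n=\sigma(\lambda_n,\ldots,\lambda_N)$. Given $\lambda_n$, the
variables $S_n$ and $\lambda_{n-1}$ determine each other. Permuting the
first $n$ observations leaves $\lambda_n,\ldots,\lambda_N$ unchanged, so
every exchangeable $Q$ satisfies
\begin{equation}\label{eq:back}
Q(S_n=M\g\mathcal G_n)=\hat b_n(M):=MH_{M,n}/n .
\end{equation}
Apply data processing and the chain rule to
$(\lambda_N,\ldots,\lambda_1)$, and then use joint convexity:
\[
\KL(P_N\|Q)\ge\sum_{n\le N}\E\,\KL\bigl(P(S_n\in\cdot\g\mathcal G_n)
\,\|\,\hat b_n\bigr)\ge\sum_{n\le N}\KL(a_n\|b_n).
\]
By (\ref{eq:back}), the factor $n/(K_nS_n)$ has conditional $Q$-mean
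$\sum_MH_{M,n}/K_n=1$ given $\mathcal G_n$. The factors with larger index
are $\mathcal G_n$-measurable. Conditioning successively on
$\mathcal G_1,\ldots,\mathcal G_N$ gives $\E_Qe^{\Lambda_N}=1$. \qed

\section{Proof of Theorem~\ref{thm:finite}}

\subsection{An Entropy Identity}

Let $B_n$ indicate that observation $n$ opens a cluster, and write $K=K_N$.
We have
\[
P_N(\bc)=\prod_nP(B_n\g\bc_{<n})\prod_{n\text{ joins}}q_n(c_n),
\qquad \prod_{n\text{ joins}}K_n=\frac1{K!}\prod_{n\le N}K_n .
\]
Substituting in (\ref{eq:orbit}) gives
\begin{equation}\label{eq:identity}
D_N=R_N+\E\Lambda_N+\E\log\frac{K!}{\prod_MH_{M,N}!}
-\sum_{n\le N}\Ent(B_n\g\bc_{<n})+\Ent(\lambda_N).
\end{equation}
The ratio $K!/\prod_MH_{M,N}!$ counts the distinct orderings of the cluster
sizes. It therefore lies between $1$ and
$\binom{N-1}{K-1}\le(eN/K)^K$, and the third term lies in $[0,\ell_N]$ by
Jensen's inequality. By concavity of the binary entropy function $h_2$, the
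sum of conditional entropies is at most $Nh_2(\kappa/N)\le\ell_N$. Hence
\begin{equation}\label{eq:DL}
-\ell_N\le D_N-R_N-\E\Lambda_N\le\ell_N+3\sqrt N .
\end{equation}
The multinomial theorem and the bounds $(j/e)^j\le j!\le ej\,(j/e)^j$ give
\begin{equation}\label{eq:stirling}
0\le\sum_kN_k\log\frac N{N_k}-\log\frac{N!}{\prod_kN_k!}
\le\sum_k\log(eN_k)\le K\log\frac{eN}K .
\end{equation}
Thus $0\le\E(\Gamma_N-N\Delta_N-\Lambda_N)\le\ell_N$. Together with
(\ref{eq:DL}), this proves (\ref{eq:tradeoff}).

\subsection{Comparison with a Uniform Rule}

If each observation were shared equally among the clusters present just
after its arrival, cluster $k$ would receive
$x_k=\sum_{n\le N:\,K_n\ge k}1/K_n$. Define
\[
\Psi_N=\sum_{k\le K}x_k\log\frac N{x_k}-\sum_{n\le N}\log K_n .
\]
This depends only on $(K_n)$. The vector $x/N$ is the average of the
uniform distributions on $\{1,\ldots,K_n\}$. Its entropy is at least their
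average entropy and at most $\log K$, so $0\le\Psi_N\le\Gamma_N$.

\begin{lemma}\label{lem:couple}
A non-preferential prior can be coupled with assignments $\tilde c_n$ that
open clusters at the same times and have the following properties. Given
the joint past and the event that $n$ joins, $\tilde c_n$ is uniform. The
statistic (\ref{eq:Lambda}) of $\tilde\bc$ satisfies
\[
\Lambda_N\ge\tilde\Lambda_N,\qquad
\E|\tilde\Lambda_N-\Psi_N|\le5\varepsilon_N .
\]
For a uniform rule one may take $\tilde\bc=\bc$.
\end{lemma}

\begin{proof}
We use the majorization coupling for balanced allocations of
\citet{ABKU99}. Suppose that observation $n$ joins. Rank the clusters of
$\bc_{<n}$ by decreasing size, breaking ties by increasing $q_n$. Then
$q_n$ is nondecreasing in the rank, so the first $m$ ranks have total
probability at most $m/K_{n-1}$. Rank the clusters of $\tilde\bc_{<n}$ by
decreasing size. Using a common uniform variable, we can draw a rank $i$
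from $q_n$ and a uniform rank $j$ so that $j\le i$. These ranks define
$c_n$ and $\tilde c_n$.

Let $y$ and $z$ be the decreasing size vectors of the two partitions, with
partial sums $Y_m$ and $Z_m$. We claim that $Y_m\le Z_m$ for all $m$ at all
times. Opening a cluster appends $1$ to both vectors and preserves this. A
join increases $Y_m$ by $\mathbf 1\{y_i\ge y_m\}$ and $Z_m$ by
$\mathbf 1\{z_j\ge z_m\}$. A violation would therefore require $Y_m=Z_m$,
$y_i\ge y_m$ and $z_i\le z_j<z_m$. In that case $i>m$, and
$Y_{m-1}\le Z_{m-1}$ gives $y_m\ge z_m$. Hence $y_l=y_m\ge z_l$ for
$m<l\le i$, strictly at $l=i$. This gives $Y_i>Z_i$, a contradiction. The
claim follows. Since $j\mapsto\log j!$ is convex, it implies
$\sum_k\log N_k!\le\sum_k\log\tilde N_k!$, that is,
$\Lambda_N\ge\tilde\Lambda_N$.

Let $e_j$ be the $j$th unit vector and $u_j=(e_1+\cdots+e_j)/j$. The vector
$\tilde N=(\tilde N_k)_k$ satisfies
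\[
\tilde N-x=\sum_{n\text{ joins}}(e_{\tilde c_n}-u_{K_n})
+\sum_{j\le K}(e_j-u_j).
\]
The first sum is a martingale with increments of norm at most $1$. The
second is a sum of orthogonal vectors of norm at most $1$. Therefore
\begin{equation}\label{eq:L2}
\E\|\tilde N-x\|_2^2\le4N .
\end{equation}
Since $\tilde N_k\ge1$, the slope of $t\log t$ between $x_k$ and
$\tilde N_k$ lies between $0$ and $w_k=\log(e(\tilde N_k+x_k))$. The
functions $t\mapsto\log^2(et)$ on $[1,\infty)$ and
$t\mapsto t\log^2(2eN/t)$ on $(0,N]$ are concave, so
$\E\sum_{k\le K}w_k^2\le\kappa\log^2(2eN/\kappa)$. By Cauchy-Schwarz,
\[
\E\Bigl|\sum_k\tilde N_k\log\tilde N_k-\sum_kx_k\log x_k\Bigr|
\le2\sqrt{N\kappa}\,\log(2eN/\kappa)\le4\varepsilon_N .
\]
Applying (\ref{eq:stirling}) to $\tilde\bc$ completes the proof.
\end{proof}

By the lemma and (\ref{eq:DL}),
\begin{align}
D_N&\ge\E\Psi_N+R_N-6\varepsilon_N&&\text{for non-preferential priors,}
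\label{eq:psilow}\\
D_N&\le\E\Psi_N+9\varepsilon_N&&\text{for uniform rules.}\label{eq:psiup}
\end{align}
The priors $P$ and $P^{\rm u}$ have the same $\E\Psi_N$ and
$\varepsilon_N$, so (\ref{eq:compare}) holds with $C=15$. \qed

\section{Proof of Theorem~\ref{thm:rule}}

\subsection{Sublinear Growth}

Here $\varepsilon_N=o(N)$. We show that $\Psi_N/N\to I(\alpha)$ almost
surely. The lower bound then follows from (\ref{eq:psilow}) and Fatou's
lemma. The converse follows from (\ref{eq:psiup}) and
$0\le\Psi_N\le\Gamma_N$.

Fix a regularly varying realization of $(K_n)$. For $t,u\in(0,1)$ put
$r_N(t)=K_{\lceil tN\rceil}/K_N$ and
\[
f_N(u)=\frac{K_N}N\,x_{\lceil uK_N\rceil}
=\int_0^1\frac{\mathbf 1\{r_N(t)\ge u\}}{r_N(t)}\,dt .
\]
Then $\Psi_N/N=-\int_0^1\log r_N-\int_0^1f_N\log f_N$. We have
$r_N(t)\to t^\alpha$, and therefore
$f_N(u)\to f(u)=\int_{u^{1/\alpha}}^1t^{-\alpha}dt$. Potter's bound
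\citep[Theorem 1.5.6]{BGT87} gives a constant $C'$ with
$K_N/K_n\le C'(N/n)^2$ for all $n\le N$. Hence $r_N(t)\ge t^2/C'$ and
\[
f_N(u)\le\int_0^1\min(1/u,\,C'/t^2)\,dt\le2\sqrt{C'/u}.
\]
By dominated convergence, $\Gamma_N/N\to\alpha$, $f_N\to f$ in $L^1$, and
$\Psi_N/N\to\alpha-\int f\log f$.

Explicitly, $f(u)=(1-u^{(1-\alpha)/\alpha})/(1-\alpha)$ for $\alpha<1$, and
$f(u)=\log(1/u)$ for $\alpha=1$. In both cases $\int f=1$ and
$(1-\alpha)f-\alpha uf'=1$. Multiplying the last identity by $\log f$ and
integrating by parts gives $\int\log f=\int f\log f-\alpha$. The limit of
$\Psi_N/N$ is thus $-\int\log f$. For $\alpha=1$ this is $\gamma$. For
$\alpha<1$, put $z=\alpha/(1-\alpha)$ and expand the logarithm:
\[
-\int_0^1\log f=\log(1-\alpha)+\sum_{j\ge1}\frac z{j(j+z)}
=\log(1-\alpha)+\psi(1+z)+\gamma=I(\alpha).
\]

\subsection{Linear Growth}

We first show that the sizes in $\tilde\bc$ are asymptotically geometric,
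as is familiar from uniform attachment trees. Let
$F_{M,n}=\sum_{j\ge M}\tilde H_{j,n}$. The process
$F_{M+1,n}-\sum_{i\le n,\ i\text{ joins}}\tilde H_{M,i-1}/K_{i-1}$ is a
martingale with bounded increments. Hence, almost surely,
\[
\tilde H_{M,n}=F_{M,n}
-\sum_{i\le n,\ i\text{ joins}}\frac{\tilde H_{M,i-1}}{K_{i-1}}+o(n).
\]
Suppose that $F_{M,n}/n\to d$, which holds for $M=1$ with $d=\rho$. By the
Arzel\`a-Ascoli theorem, the functions
$t\mapsto\tilde H_{M,\lfloor tN\rfloor}/N$ on $[0,1]$ have uniform
subsequential limits. Any such limit $h$ is Lipschitz with $h(0)=0$. The
summands above are at most $1$ and joins have density $1-\rho$, so
$h(t)=dt-w\int_0^ts^{-1}h(s)\,ds$ with $w=(1-\rho)/\rho$. Then
$(t^wh)'=d\,t^w$, which gives $h(t)=\rho d\,t$. Thus
$\tilde H_{M,n}/n\to\rho d$ and $F_{M+1,n}/n\to(1-\rho)d$. By induction,
\begin{equation}\label{eq:geom}
\tilde H_{M,N}/N\to\rho^2(1-\rho)^{M-1}\quad\text{almost surely, for each }M.
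\end{equation}

While $K_n\ge\delta n$, the conditional expected increment of
$\sum_k\tilde N_k^2$ is at most $1+2/\delta$. Also $\inf_nK_n/n>0$ almost
surely. Stopping when $K_n<\delta n$ shows that
$N^{-1}\sum_k\tilde N_k^2$ is tight. For $L\ge3$, clusters larger than $L$
contribute at most $L^{-1}\log L\sum_k\tilde N_k^2$ to
$\sum_k\log\tilde N_k!$. So (\ref{eq:geom}) gives, in probability,
\begin{equation}\label{eq:logfact}
\frac1N\sum_k\log\tilde N_k!\to\sum_M\rho^2(1-\rho)^{M-1}\log M!
=\sum_M\rho(1-\rho)^{M-1}\log M .
\end{equation}
Since $N^{-1}\sum_n\log(n/K_n)\to\log(1/\rho)$, we conclude that
$\tilde\Lambda_N/N\to I_{\rm lin}(\rho)$ in probability. For
$t<I_{\rm lin}(\rho)$, Lemma~\ref{lem:couple} gives
$P(\Lambda_N\ge tN)\to1$, while $\bar P_N(\Lambda_N\ge tN)\le e^{-tN}$ by
Proposition~\ref{prop:lower}. The lower bound follows from
(\ref{eq:event}).

For the uniform rule with independent openings,
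\[
\sum_n\Ent(B_n\g\bc_{<n})\ge\Ent(B_2,\ldots,B_N\g K_N)
=\E\log\binom{N-1}{K_N-1}.
\]
So (\ref{eq:identity}) gives $D_N\le\E\Lambda_N+3\sqrt N$. Since $K_n-1$ is
binomial, $\E(1/K_n)\le1/(n\rho)$, and hence
$\E\log(n/K_n)\le\log(1/\rho)$. Fatou's lemma applied to
(\ref{eq:logfact}) now gives
$\limsup_N\E\Lambda_N/N\le I_{\rm lin}(\rho)$. \qed

\section{Proof of Theorem~\ref{thm:profile}}

Write $\beta=1-\alpha$, $a=\beta\nu+\alpha\dn$ and $J=\KL(a\|\nu)$.

\subsection{Lower Bound}

Let $S\sim\nu$ and $T\sim\dn$. A cluster of size $M$ contributes each of
the values $1,\ldots,M$ once to $S_1,\ldots,S_n$. So
$n^{-1}\sum_{i\le n}a_i$ is the distribution of $\lceil US_n^*\rceil$,
where $S_n^*\sim b_n$. After division of sizes by $n^\beta$, it converges
to $\dn$.

Fix $r>1$, and let $m,m'\to\infty$ with $m'/m\to r$. Average $a_n$ and
$b_n$ over $m<n\le m'$ and divide sizes by $m^\beta$. With $\mathcal L$
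denoting distribution, the averages converge weakly to the probability
measures
\[
a^{(r)}=\frac{r\,\mathcal L(r^\beta T)-\mathcal L(T)}{r-1},\qquad
b^{(r)}=\frac1{r-1}\int_1^r\mathcal L(t^\beta S)\,dt .
\]
Convexity and lower semicontinuity give
\[
\liminf\frac1{m'-m}\sum_{m<n\le m'}\KL(a_n\|b_n)
\ge\KL(a^{(r)}\|b^{(r)}).
\]
Apply this with $m=\lfloor Nr^{-j-1}\rfloor$ and
$m'=\lfloor Nr^{-j}\rfloor$ for each fixed $j\ge0$.
Proposition~\ref{prop:lower} and Fatou's lemma yield
$\liminf_ND_N/N\ge\KL(a^{(r)}\|b^{(r)})$.

If $\beta=0$, the right side equals $J$. If $\beta>0$, let $r\downarrow1$.
Then $b^{(r)}\to\nu$ weakly. For smooth $h$ with compact support in
$(0,\infty)$,
\[
\int h\,da^{(r)}\to\E h(T)+\beta\,\E[Th'(T)]
=\E h(T)+\beta\bigl(\E h(S)-\E h(T)\bigr),
\]
because $\int_0^1ux\,h'(ux)\,du=h(x)-\int_0^1h(ux)\,du$. Hence $a^{(r)}$
converges weakly to the probability measure $a$, and lower semicontinuity
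gives the bound $J$.

\subsection{An Optimal Prior for $\alpha<1$}

Let $\mu(dx)=\nu(dx)/x$, which may have infinite mass, and put
$s(u)=\inf\{x\ge0:\mu(x,\infty)\le u\}$ for $u>0$. The function $s$ is
nonincreasing and maps Lebesgue measure on $\{s>0\}$ to $\mu$. It is
therefore a probability density. Let $V$ have density $s$ and distribution
function $F$. Then $s(V)\sim\nu$.

Consider the Markov kernel that sends $x$ to a uniform point of the
interval, possibly degenerate, with endpoints $\mu(x,\infty)$ and
$\mu[x,\infty)$. It is the conditional distribution of $V$ given $s(V)=x$,
so it maps $\nu$ to $\mathcal L(V)$. Since $\dn$ has no atoms, its image
under the kernel has distribution function
\[
\Pr(T\ge s(u))=\int(x-s(u))_+\,\mu(dx)=F(u)-u\,s(u).
\]
The image of $a$ is thus the distribution of a positive variable $W$ with
\[
\Pr(W\le u)=F(u)-\alpha u\,s(u),
\]
and $\KL(\mathcal L(W)\|\mathcal L(V))\le J$ by data processing.

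We define the prior as follows. Independently for each $n$, draw $t$
uniformly from $(n-1,n)$ and a fresh copy of $W$, and give observation $n$
the label $\lceil t^\alpha W\rceil$. Observations with equal labels form a
cluster.

Let $p_t$ be the distribution of $\lceil t^\alpha W\rceil$, and let
$y_t(k)=\int_0^tp_{t'}(k)\,dt'$. For $v>0$, the function
$t\mapsto tF(vt^{-\alpha})$ is locally Lipschitz on $(0,\infty)$, tends to
$0$ at $0$, and has derivative $\Pr(t^\alpha W\le v)$ almost everywhere. It
follows that $y_t/t$ is the distribution of $\lceil t^\alpha V\rceil$. By
data processing, $\KL(p_t\|y_t/t)\le J$ for all $t$.

Labels drawn i.i.d.\ from $y_N/N$ give an exchangeable partition.
Comparing with it, and using convexity, we get
\begin{align*}
D_N&\le\int_0^N\KL(p_t\|y_N/N)\,dt\\
&=\int_0^N\KL(p_t\|y_t/t)\,dt+\int_0^N\log\frac Nt\,dt
-\sum_k\int_0^Np_t(k)\log\frac{y_N(k)}{y_t(k)}\,dt .
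\end{align*}
The second integral equals $N$. The $k$th integral in the sum equals
$y_N(k)$, so the sum also equals $N$. Hence $D_N\le NJ$.

It remains to check the profile. A uniformly chosen observation among the
first $N$ has a label $k$ distributed as $\lceil N^\alpha V\rceil$. Given
its index and label, its cluster size has mean within $1$ of $y_N(k)$ and
variance at most $y_N(k)$. Now $y_N(\lceil N^\alpha V\rceil)/N^\beta$ is
the average of $s$ over an interval of length $N^{-\alpha}$ containing $V$.
It tends to $s(V)$ almost surely, because a monotone function is continuous
almost everywhere. Since $N^\beta\to\infty$, Chebyshev's inequality shows
that the prior has profile $(\alpha,\nu)$.

\subsection{An Optimal Prior for $\alpha=1$}

Here $a=\dn$, and $d(M):=a(M)-a(M+1)=\nu(M)/M$. Since $J<\infty$, we have
$d(M)>0$ whenever $a(M)>0$. We consider only such $M$. The plan is to draw
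the sizes $S_n$ from $a$, delaying each value until there is a reliable
supply of clusters of the preceding size.

Let $T_1,T_2,\ldots$ be i.i.d.\ from $a$, and put
$Z_M(n)=\sum_{i\le n}(\mathbf 1\{T_i=M\}-\mathbf 1\{T_i=M+1\})$. Then
$Z_M(n)/n\to d(M)$ almost surely. We can therefore choose
$1=n_1<n_2<\cdots$ successively so that the event
\[
E_M=\{Z_M(n-1)-n_M\ge n\,d(M)/2\text{ for all }n\ge n_{M+1}\}
\]
has probability at least $1-2^{-M-1}$. The event $E=\bigcap_ME_M$ has
probability at least $1/2$. Set $S_n=T_n$ if $n\ge n_{T_n}$, and $S_n=1$
otherwise.

To define the prior, draw $(T_n)$ conditionally on $E$. Observation $n$
opens a cluster if $S_n=1$, and otherwise joins a uniformly chosen cluster
of size $S_n-1$. By induction on $n$, the required cluster exists, because
\begin{equation}\label{eq:supply}
H_{M,n}=\sum_{i\le n}\bigl(\mathbf 1\{S_i=M\}-\mathbf 1\{S_i=M+1\}\bigr)
\ge Z_M(n)-n_M
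\end{equation}
and size $M+1$ is requested only when $n\ge n_{M+1}$. By
(\ref{eq:supply}), $\liminf_nMH_{M,n}/n\ge\nu(M)$ almost surely. Both
$MH_{M,n}/n$ and $\nu(M)$ sum to $1$ over $M$, so $H_{M,n}/n\to d(M)$. In
particular, the prior has profile $(1,\nu)$.

With the convention $H_{0,n}=1$, we have
$\Omega(\lambda_n)/\Omega(\lambda_{n-1})=nH_{S_n-1,n-1}/(S_nH_{S_n,n})$.
The uniform choice at step $n$ contributes a factor $1/H_{S_n-1,n-1}$ to
$P_N(\bc)$. Let $a_n^0$ be the distribution of $S_n$ before conditioning on
$E$. Then
\[
\log\bigl[P_N(\bc)\,\Omega(\lambda_N)\bigr]\le\log2
+\sum_{n\le N}\log\frac{a_n^0(S_n)}{\nu(S_n)}
+\sum_{n\le N}\log^+\frac{n\,d(S_n)}{H_{S_n,n}} .
\]
Before conditioning, the $n$th term of the first sum differs by $o(1)$ in
$L^1$ from $\log(a(T_n)/\nu(T_n))$, which is integrable with mean $J$. So
the first sum, divided by $N$, tends to $J$ in $L^1$. The same is then true
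given $E$.

For the second sum, fix $L\ge1$ and divide the terms into three groups.
\begin{itemize}
\item Terms with $S_n\le L$ are bounded by a constant and tend to $0$
almost surely. Their expected sum is $o(N)$.
\item Terms with $S_n=M>L$ and $n\ge n_{M+1}$ are at most $\log2$. Their
expected sum given $E$ is at most $2N\log2\sum_{M>L}a(M)$.
\item For each $M>L$, the $j$th term with $S_n=M$ and $n<n_{M+1}$ has
$H_{M,n}=j$. These terms sum to at most
$\sum_{j\ge1}\log^+(Nd(M)/j)\le Nd(M)$.
\end{itemize}
Letting $L\to\infty$ shows that the second sum has expectation $o(N)$. By
(\ref{eq:orbit}), $D_N\le NJ+o(N)$. \qed

\section{Proof of Corollary~\ref{cor:up}}

Let $\tau_k$ be the time at which cluster $k$ opens. The gaps
$\tau_{k+1}-\tau_k$ are independent and geometric, with means $1+k/\theta$
and variances $O(k^2)$. Kolmogorov's strong law gives
$\tau_k/k^2\to1/(2\theta)$, so $K_N/\sqrt{2\theta N}\to1$ almost surely.

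The conditional expected increment of $K_n^2$ is
$\theta(2K_n+1)/(K_n+\theta)\le3\theta$. Also
$P(K_n<k)=P(\tau_k>n)\le\E\tau_k/n=O(k^2/n)$, and $K_n\ge1$. Hence,
uniformly in $n$ and $\delta>0$,
\begin{equation}\label{eq:tails}
\E K_n^2=O(n),\qquad P(K_n\le\delta\sqrt n)=O(\delta^2),\qquad
\E(1/K_n)=O(n^{-1/2}).
\end{equation}
So $\log(K_n/\sqrt n)$ is bounded in $L^2$, and therefore so is
$\Gamma_N/N$. Theorem~\ref{thm:rule}(a) gives $D_N/N\to I(1/2)=1-\log2$,
together with the first optimality statement.

Put $\hat f_N(u)=K_NN_{\lceil uK_N\rceil}/N$. By (\ref{eq:L2}) and
Cauchy-Schwarz, $\E\|\hat f_N-f_N\|_1\le2\sqrt{\kappa/N}\to0$. Thus
$\hat f_N\to2(1-u)$ in $L^1$, in probability. For bounded continuous $h$ we
obtain, in probability,
\[
\sum_k\frac{N_k}N\,h\Bigl(\frac{N_k}{\sqrt N}\Bigr)
=\int_0^1\hat f_N\,h\Bigl(\frac{\sqrt N}{K_N}\hat f_N\Bigr)du
\to\int_0^12(1-u)\,h\bigl(\sqrt{2/\theta}\,(1-u)\bigr)\,du .
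\]
Taking expectations gives the flat profile. With $L=\sqrt{2/\theta}$, the
measure $\dn$ has density $\theta(L-x)$ on $(0,L)$. So $(\nu+\dn)/2$ is
uniform on $(0,L)$, and $J=-\int_0^1\log(2u)\,du=1-\log2$.
Theorem~\ref{thm:profile} gives the second optimality statement. \qed

\section{Proof of Theorem~\ref{thm:mix}}

The posterior from the reordering $\sigma$ is
$\bc\mapsto P(\sigma\bc\g\sigma\bX)$. Its average over $\sigma$ is
order-free. The last assertion of the theorem therefore follows from (a)
and (b) by convexity.

\subsection{Data from the Model}

Given $\bc_{<n}$, the earlier data and $\phi_1,\ldots,\phi_{K_{n-1}}$, the
density of $X_n$ is
\[
m_1+\frac1{K_{n-1}+\theta}\sum_{k\le K_{n-1}}
\bigl(f(\cdot\g\phi_k)-m_1\bigr).
\]
Given $\bc_{<n}$ alone, the summands are independent and centered. For
$n\ge2$, the expected $\chi^2$ divergence of this density from $m_1$ is
thus at most $\chi^2\,\E(1/K_{n-1})$. The $\chi^2$ divergence dominates
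$\KL$, so the chain rule, convexity and (\ref{eq:tails}) give
$\KL(m_N\|m_1^{\otimes N})=O(\sqrt N)$.

If $A$ is order-free, the $\bc$-marginal of
$m_1^{\otimes N}(\bx)A(\bc\g\bx)$ is exchangeable. By the chain rule and
data processing,
\[
\KL(m_N\|m_1^{\otimes N})
+\E\,\KL\bigl(P(\cdot\g\bX)\|A(\cdot\g\bX)\bigr)\ge D_N .
\]
Conversely, the joint distributions of $(\bc,\bX)$ under the priors $P_N$
and $\bar P_N$ have divergence exactly $D_N$. By the chain rule, the
posterior under $\bar P_N$ is an order-free procedure with expected
divergence at most $D_N$. This proves (a).

\subsection{Independent Data}

\emph{Step 1: $\KL(g^{\otimes N}\|m_N)\le B\sqrt N$ for some constant $B$.}
We use the standard change-of-measure bound for Bayes mixtures
\citep{Bar98}. Let $\bar Y_k=k^{-1}\sum_{j\le k}f(X\g\phi_j)/g(X)$, with
$\phi_j$ i.i.d.\ from $G$. Given $X$, it is an average of i.i.d.\ variables
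of mean $1$. From $-\log y\le1-y+(y-1)^2/y$, Cauchy-Schwarz and Jensen's
inequality,
\[
\E(-\log\bar Y_k)
\le\bigl(\E(\bar Y_k-1)^4\ \E\bar Y_k^{-2}\bigr)^{1/2}\le v/k,
\qquad v=\bigl(3\,\E(Y-1)^4\ \E Y^{-2}\bigr)^{1/2}.
\]
Given $(K_n)$ and the $\phi_k$, the model makes the observations
independent. Observation $n$ has density $f(\cdot\g\phi_{K_n})$ if it opens
a cluster, and $K_n^{-1}\sum_{k\le K_n}f(\cdot\g\phi_k)$ otherwise. Change
the distribution of $\phi_1,\ldots,\phi_{K_N}$ from $G_0$ to $G$ and apply
Jensen's inequality. With (\ref{eq:tails}), this gives
\[
\KL(g^{\otimes N}\|m_N)\le\bigl(\KL(G\|G_0)+v\bigr)\E K_N
+v\sum_{n\le N}\E(1/K_n)=O(\sqrt N).
\]

\emph{Step 2: a separating event.} For constants $L,\delta,t>0$, let $E_N$
be the event that $K_N\le L\sqrt N$ and that at least $tN$ observations lie
in clusters containing none of the first $\lceil\delta N\rceil$
observations. Under a uniformly random permutation, a given set of $j$
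observations avoids those positions with probability at most
$(1-\delta)^j$. A union bound over sets of clusters gives
\begin{equation}\label{eq:sep}
Q(E_N)\le2^{L\sqrt N}(1-\delta)^{tN}\to0,
\quad\text{uniformly over exchangeable }Q.
\end{equation}

We claim that for every $C>0$ the constants can be chosen so that
$P_N(E_N^c)\le e^{-C\sqrt N}$ for large $N$. Once there are $m$ clusters,
each observation opens another with probability at most $\theta/m$. Hence
\begin{equation}\label{eq:many}
P(K_n\ge2m)\le\binom nm(\theta/m)^m\le(e\theta n/m^2)^m .
\end{equation}
First choose $L$ so large that $P(K_N>L\sqrt N)\le e^{-2C\sqrt N}$. Next
put $m=\lceil\eta\sqrt N\rceil$. While there are fewer than $3m$ clusters,
each observation opens one with probability at least $\theta/(3m+\theta)$.
Compare with a binomial variable whose mean is asymptotic to
$\theta\sqrt N/(6\eta)$. For small $\eta$, Chernoff's bound gives
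$P(K_{\lfloor N/2\rfloor}<3m)\le e^{-2C\sqrt N}$. Finally, use
(\ref{eq:many}) to choose $\delta<1/2$ so small that
$P(K_{\lceil\delta N\rceil}\ge2m)\le e^{-2C\sqrt N}$.

Outside these three events, clusters $2m+1,\ldots,3m$ open after time
$\lceil\delta N\rceil$ and by time $N/2$. Whenever
$3m\le K_{n-1}\le L\sqrt N$, observation $n$ joins one of them with
probability at least $\eta/(2L)$. Take $t=\eta/(8L)$. By another binomial
comparison, the probability that none of the three events occurs and fewer
than $tN$ observations join these clusters is exponentially small in $N$.
This proves the claim.

\emph{Step 3: conclusion.} Draw $\bX\sim g^{\otimes N}$, and then draw
$\bc$ from the posterior. The divergence of this joint distribution from
that of the model is $\KL(g^{\otimes N}\|m_N)\le B\sqrt N$. By
(\ref{eq:event}),
\[
\E\,P(E_N^c\g\bX)\le\frac{B\sqrt N+\log2}{C\sqrt N}.
\]
An order-free procedure applied to i.i.d.\ data produces an exchangeable
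partition, so $\E A(E_N\g\bX)\to0$ uniformly in $A$ by (\ref{eq:sep}). The
infimum in (b) therefore has lower limit at least $1-B/C$. Since $C$ is
arbitrary, it tends to $1$. \qed

\end{document}
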